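\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\title{The bias of estimators of the extremal index\\ for GARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Acl}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\def\eps{\varepsilon}
\def\rueck{\noindent\hangafter=1 \hangindent=1.3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
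\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
Bias corrections for estimators of the extremal index assume that the leading bias term is a power of the threshold. We determine the actual form of the bias for GARCH$(p,q)$ processes with smooth, light-tailed innovations. The distribution of block maxima is expanded to all orders, uniformly in the block length, with exponents that may be complex. For Gaussian GARCH$(1,1)$ processes with typical parameters, the power law holds and we identify its exponent and sign. If the ARCH coefficient is small, it fails, and the marginal tail is not even second order regularly varying. In either case the expansion allows the bias to be removed to every order.
\end{abstract}

\section{Introduction}

Large losses on financial markets come in bursts. It matters a great deal whether the ten worst days of a decade are isolated or fall into one month, and the extremal index is the usual summary of this difference. Its estimates, however, drift with the threshold above which an observation counts as extreme. To correct for the drift one needs to know its shape. Here we find this shape for the standard model of financial returns.

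To fix notation, let $(W_t)$ be a stationary time series with continuous distribution function (d.f.) $F$, and put $M_r:=\max_{1\le t\le r}W_t$. The series has extremal index $\theta$ if $P\{M_n\le F^\leftarrow(1-x/n)\}\to e^{-\theta x}$ for all $x>0$. The blocks estimator divides the number of blocks of length $r_n$ which contain an exceedance of $F^\leftarrow(1-v_nt)$ by the number of exceedances. Here $r_n\to\infty$ and $r_nv_n\to0$. The estimator is centered at
$$
\theta_{n,t}:=\frac{P\{M_{r_n}>F^\leftarrow(1-v_nt)\}}{r_nv_nt},\qquad 0<t\le1 .
$$
Drees (2011) proved a functional limit theorem in $t$. He then combined the estimates for different $t$ so that the leading threshold dependent bias cancels, provided that
\begin{equation}\label{eq:power}
\theta_{n,t}=\theta_n+c_nt^\delta+R_n(t),\qquad \sup_{0<t\le1}t|R_n(t)|=o(|c_n|)
\end{equation}
for some $\delta>0$ and $c_n\ne0$. He verified \eqref{eq:power} for randomly repeated observations and for finite moving maxima, where $P\{M_r\le u\}$ is available in closed form. Other limit theorems, such as those of Berghaus and B\"ucher (2018) and Drees and Neblung (2021), assume that the bias is negligible. Bias corrections for the marginal tail of financial series rest on second order regular variation, which is the counterpart of \eqref{eq:power}; see de Haan et al.\ (2016).

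For GARCH processes the first order theory is well developed. The tails are regularly varying (Kesten, 1973; Goldie, 1991; Basrak et al., 2002). The extremal index was studied by de Haan et al.\ (1989), Mikosch and St\u aric\u a (2000), Collamore and Vidyashankar (2013) and Laurini et al.\ (2019). The closest results beyond first order concern the marginal tail of a stochastic recurrence equation. In the scalar case, de Calan et al.\ (1985) related its correction terms to the poles of a Mellin transform, and Goldie (1991) estimated the remainder in Kesten's theorem. Baek et al.\ (2009) proved a weakened form of second order regular variation. To our knowledge, not even the leading term of $\theta_{n,t}-\theta$ has been determined for a GARCH process.

Our main result is that, for GARCH processes of arbitrary order,
$$
P\{M_r\le F^\leftarrow(1-v)\}=\exp\big(-v(r\theta(v)+\kappa(v))\big)+O(v\rho^r)
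$$
uniformly in $r$ and small $v$. Here $\rho<1$, and $\theta(v)$ and $\kappa(v)$ have complete asymptotic expansions in complex powers of $v$ and integer powers of $\log v$. For Gaussian GARCH$(1,1)$ processes we then exhibit two regimes. For parameters of the size usually fitted to daily returns, $\theta(v)-\theta$ is asymptotically a negative multiple of $v^{1/\alpha}$, where $2\alpha$ is the tail index. For small ARCH coefficients the leading correction oscillates. Thus \eqref{eq:power} and second order regular variation can both fail in the textbook model. Nevertheless, the expansion always permits estimation of $\theta$ from the ranks at the rate $n^{-1/2+o(1)}$.

Two ideas in the proof of the expansion are borrowed. Keller and Liverani (2009) and Keller (2012) treated rare events as a perturbation of a transfer operator and found the extremal index as the first order term. The use of Mellin transforms together with separate expansions on two scales comes from elliptic problems in conical and singularly perturbed domains (Kondrat'ev, 1967; Maz'ya et al., 2000).

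Section \ref{sect:exp} contains the expansion. In Section \ref{sect:bias} we identify the leading terms and draw the conclusions for bias correction. The proofs are deferred to Section \ref{sect:proofs}.

\section{Asymptotic expansions for block maxima}\label{sect:exp}

We consider the GARCH$(p,q)$ equations
$$
X_t=\sigma_tZ_t,\qquad \sigma_t^2=\omega+\sum_{j=1}^d\big(a_jX_{t-j}^2+b_j\sigma_{t-j}^2\big),\qquad t\in\Z,
$$
where $d=\max(p,q)$ and the $Z_t$ are independent copies of a random variable $Z$. The following conditions are assumed throughout.

\begin{itemize}
\item[\bf(G1)] The coefficients are non-negative and $\omega,a_1,b_1>0$. The process is strictly stationary, and $\sigma_t$ is a function of $(Z_s)_{s<t}$.
\item[\bf(G2)] $Z$ has a bounded, strictly positive density $f$ which is infinitely differentiable on $\R\setminus\{0\}$, and $\int(1+|z|)^l\,|z^kf^{(k)}(z)|\,dz<\infty$ for all $k,l\in\N_0$.
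\end{itemize}

Condition (G2) covers normal innovations, finite normal mixtures and generalized error distributions. Student innovations and pure ARCH models are not covered. The observed series $W_t$ is any one of $X_t$, $|X_t|$ and $\sigma_t$.

The exponents in the expansion are determined by the recursion without its intercept. Let $a=(a_1,\dots,a_d)$ and $b=(b_1,\dots,b_d)$. The random matrix $\bA$ defined by
$$
\bA y:=(Z^2\,a\cdot y+b\cdot y,\;y_1,\dots,y_{d-1})
$$
preserves the cone $\CC:=\{y\in[0,\infty)^d\mid y_1>0,\ y_j\ge b_1y_{j+1}\ \forall\, j<d\}$. On $\CC$ we write $|y|:=y_1$, which is comparable both to the Euclidean norm $\|y\|$ and to $a\cdot y$. For $s\in\C$ and bounded measurable functions $h$ on the compact set $\Sp:=\{y\in\CC\mid |y|=1\}$, define
$$
Q(s)h(y):=E\big(|\bA y|^s\,h(\bA y/|\bA y|)\big).
$$
Let $\Sigma$ be the set of all $s$ for which $Q(s)$ has the eigenvalue 1. We split it into $\Sigma_+:=\Sigma\cap\{\re s>0\}$ and $\Sigma_-:=\Sigma\cap\{\re s\le0\}$. Note that $0\in\Sigma_-$. For $d=1$, $\Sigma$ consists of the complex solutions of $E(a_1Z^2+b_1)^s=1$.

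\begin{proposition}\label{prop:roots}
Each vertical strip of finite width contains only finitely many points of $\Sigma$. There is a real number $\alpha\in\Sigma_+$ such that all other points of $\Sigma_+$ have real part greater than $\alpha$. Moreover, $E\sigma_0^{2\tau}<\infty$ if and only if $\tau<\alpha$.
\end{proposition}

Let $\II$ be the set of all finite sums of the numbers
\begin{equation}\label{eq:gen}
1,\qquad s-\alpha\quad(s\in\Sigma_+),\qquad \alpha-s\quad(s\in\Sigma_-),
\end{equation}
with repetitions allowed. Every half-plane $\{\re z\le N\}$ contains finitely many elements of $\II$, and all elements other than 0 have positive real part.

A function $g$ with values in a Banach space has an \emph{expansion with exponents in} a set $I$ if there are polynomials $p_z$ such that, for every $N$,
$$
g(\eps)=\sum_{z\in I,\ \re z\le N}\eps^zp_z(\log\eps)+O(\eps^N)\qquad\text{as }\eps\downarrow0 .
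$$
We call $g$ \emph{regular} if this holds with $I=\II$ and a constant $p_0$.

\begin{theorem}\label{theo:main}
There exist $v_0>0$, $\rho<1$ and functions $\theta(\cdot)$ and $\kappa(\cdot)$ such that
\begin{equation}\label{eq:main}
P\{M_r\le F^\leftarrow(1-v)\}=\exp\big(-v(r\theta(v)+\kappa(v))\big)+O(v\rho^r)
\end{equation}
uniformly for $r\in\N$ and $0<v\le v_0$. Each of $\theta(v)$, $\kappa(v)$ and $v^{1/(2\alpha)}F^\leftarrow(1-v)$ is a regular function of $v^{1/\alpha}$. The limit $\theta=\theta(0+)$ is the extremal index, and it is positive.
\end{theorem}

\begin{remark}
The three families in \eqref{eq:gen} have different origins. The exponent 1 is due to the intercept $\omega$. The exponents $s-\alpha$ describe how the volatility forgets its starting point while it climbs to a high level. The exponents $\alpha-s$ describe the influence of one cluster of extremes on the next. Since \eqref{eq:main} is uniform in $r$, it applies both to the threshold regime $rv\to0$ and to the block maxima regime in which $rv$ is fixed.
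\end{remark}

\section{Bias correction}\label{sect:bias}

If $r_n\to\infty$ and $r_nv_n\to0$, then a Taylor expansion of \eqref{eq:main} gives
\begin{equation}\label{eq:blocks}
\theta_{n,t}=\theta(v_nt)+\frac{\kappa(v_nt)}{r_n}-\frac{\theta^2}{2}\,r_nv_nt\,(1+o(1))+O(\rho^{r_n})
\end{equation}
uniformly for $t\in(0,1]$. Suppose that $r_nv_n\ge v_n^\eta$, where $0<\alpha\eta<\re z$ for all $z\in\II\setminus\{0\}$. Then the third term dominates the dependence on $t$, and \eqref{eq:power} holds with $\delta=1$. So the linear bias for long blocks, which Drees (2011, Remark 3.3) expected for $m$-dependent series, occurs for all our models. This bias is created by the choice of the block length, though. With shorter blocks one is left with $\theta(v)-\theta$, which is a property of the process.

We determine its leading term for $d=1$. Write $a=a_1$, $b=b_1$ and $m(s):=E(aZ^2+b)^s$. Let $\xi$ be $(Z^+)^2$, $Z^2$ or $1$, according as $W_t$ is $X_t$, $|X_t|$ or $\sigma_t$.

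\begin{theorem}\label{theo:power}
Let $d=1$ and $\alpha>1$, and suppose that $m(s)\ne1$ for $\alpha<\re s\le\alpha+1$. Then there are $c,C,\eta>0$ such that
\begin{align*}
\theta(v)&=\theta-c\,v^{1/\alpha}+O(v^{1/\alpha+\eta}),\\
P\{W_0>u\}&=Cu^{-2\alpha}\Big(1-\frac{\alpha\,\omega\,E\xi^{\alpha+1}}{(m(\alpha+1)-1)E\xi^\alpha}\,u^{-2}+O(u^{-2-\eta})\Big).
\end{align*}
For standard normal $Z$, the condition on $m$ is satisfied if
\begin{equation}\label{eq:crit}
\alpha\le\frac b{2a}+\sqrt{\frac ba}-\frac32 .
\end{equation}
\end{theorem}

In this situation \eqref{eq:blocks} shows that \eqref{eq:power} holds with $\delta=1/\alpha$ whenever $r_n$ grows at least like some power of $1/v_n$ and $r_nv_n=o(v_n^{1/\alpha})$. Moreover, $P\{M_n\le F^\leftarrow(1-x/n)\}$ converges to $e^{-\theta x}$ at the exact rate $n^{-1/\alpha}$.

\begin{example}
Condition \eqref{eq:crit} holds for all Gaussian models with $b\ge8a$ and tail index $2\alpha\in(2,10]$. For instance, $a=0.1$ and $b=0.85$ give $m(4)=0.959\ldots$ and $m(5)=1.051\ldots$, so that $4<\alpha<5$. The bias then vanishes more slowly than $v^{1/4}$.
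\end{example}

One might expect the condition on $m$ to be a technicality for normal innovations. It is not. We say that a function $\Delta(\eps)$ \emph{oscillates} if
$$
\Delta(\eps)=\eps^\eta|\log\eps|^l\big(p(\log\eps)+o(1)\big)\qquad\text{as }\eps\downarrow0,
$$
where $0<\eta<1$, $l\in\N_0$, and $p\not\equiv0$ is a finite sum of sinusoids with non-zero frequencies. Such a function changes its sign infinitely often.

\begin{theorem}\label{theo:osc}
Let $d=1$, let $Z$ be standard normal, and fix $b\in(0,1)$. For all sufficiently small $a>0$ the following assertions hold.
\begin{itemize}
\item[(i)] For each of the three series, $P\{W_0>u\}=Cu^{-2\alpha}(1+\Delta(u^{-2}))$ with $C>0$ and an oscillating function $\Delta$.
\item[(ii)] For $W_t=\sigma_t$, the bias $\theta(v)-\theta$ is an oscillating function of $v^{1/\alpha}$. The same is true for $X_t$ and $|X_t|$ if $b$ lies outside a fixed countable set.
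\end{itemize}
\end{theorem}

Under the conclusion of (ii), condition \eqref{eq:power} fails for all block lengths $v_n^{-1/\alpha}\le r_n\le v_n^{1/\alpha-1}$. Indeed, \eqref{eq:blocks} then gives $\theta_{n,t}=\theta(v_nt)+O(v_n^{1/\alpha})$. Along a subsequence, a multiple of $\theta_{n,t}-\theta_{n,1}$ therefore converges to $t^{\eta/\alpha}\tilde p(\log t)-\tilde p(0)$, where $\tilde p$ is of the same kind as $p$. This limit is not a multiple of $t^\delta-1$ or of $\log t$. By the same argument, (i) rules out second order regular variation of the tail. Note that Theorem \ref{theo:osc} concerns models with a large tail index.

Finally we show that the bias can be removed in every case, without knowledge of the exponents or of the order of the model. Let $\hat G_k$ be the empirical d.f.\ of the maxima of $k$ consecutive observations among $W_1,\dots,W_n$. Put $r:=\lceil\log^2n\rceil$, $L:=\lceil\log\log n\rceil$ and
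$$
\hat\theta^{(i)}:=2^i\,(\hat G_r-\hat G_{r+1})\big(\hat G_1^\leftarrow(1-2^{-i})\big),\qquad i\in\N .
$$
Let $\hat\jmath$ be the smallest $j$ for which there are $\vartheta\in[0,1]$ and real weights $q_0,\dots,q_L$ with $\sum q_l=1$ and $\sum|q_l|\le L$ such that
\begin{equation}\label{eq:filter}
\Big|\sum_{l=0}^Lq_l\,\hat\theta^{(i+l)}-\vartheta\Big|\le2^in^{-1/2}\log^4n\qquad\forall\, i\ge j .
\end{equation}
It exists because $\hat\theta^{(i)}=0$ for $2^i>n$. Let $\hat\theta_n$ be the smallest $\vartheta$ that is feasible for $j=\hat\jmath$. The ingredients of this construction are known. The weights play the role of the transformation of Shanks (1955), they are fitted as in Juditsky and Nemirovski (2009), and $\hat\jmath$ is chosen in the spirit of Lepskii (1990). Theorem \ref{theo:main} is what makes them applicable.

\begin{corollary}\label{cor:est}
For every process satisfying (G1) and (G2) and every $\gamma>0$,
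$$\hat\theta_n-\theta=O_P(n^{-1/2+\gamma}).$$
\end{corollary}

\section{Proofs}\label{sect:proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line. Their dependence on an exponent $\tau$ is locally uniform.

Our conditions imply $\sum b_j<1$ (Bougerol and Picard, 1992) and $E\sigma_0^{2\tau}<\infty$ for some $\tau>0$ (Berkes et al., 2003, Lemma 2.3). After rescaling we may assume $\omega=1-\sum b_j$. Let $V_t$ be the stationary solution of $V_t=X_t^2+\sum b_jV_{t-j}$. Then $\sigma_t^2=1+\sum a_jV_{t-j}$, because both sides solve the same stable linear recursion. Hence $Y_t:=(V_t,\dots,V_{t-d+1})$ is a Markov chain on $\CC$.

For $\eps\ge0$, let $T_\eps$ be the transition operator of the step
$$
X=(\eps+a\cdot y)^{1/2}Z,\qquad y'=(X^2+b\cdot y,\,y_1,\dots,y_{d-1})=\bA y+\eps Z^2\be,
$$
where $\be=(1,0,\dots,0)$. For $\eps>0$ it governs the chain $\eps Y_t$, whose stationary law we call $\mu_\eps$. We abbreviate $T:=T_1$, $\mu:=\mu_1$ and $Q:=T_0$. Note that
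\begin{equation}\label{eq:step}
b_1|y|\le|y'|\le C(1+Z^2)(\eps+|y|).
\end{equation}
For $\tau\in\R$, let $\BB_\tau$ be the space of measurable functions on $\CC$ with finite norm $\sup_y|g(y)|/|y|^\tau$.

The new state $y'$ is a function of $(y,X)$ alone, so $\eps$ enters only through the density $\sigma^{-1}f(x/\sigma)$ of $X$, where $\sigma^2=\eps+a\cdot y$. The $k$th derivative of this density in $\eps$ is $\sigma^{-2k-1}f_k(x/\sigma)$, with $f_k$ a linear combination of the functions $z^lf^{(l)}(z)$, $l\le k$. Let $Q_k$ be the operator obtained from $Q$ on replacing $f$ by $(a\cdot y)^{-k}f_k/k!$. By (G2) and \eqref{eq:step}, it maps $\BB_\tau$ to $\BB_{\tau-k}$ for every $\tau$. It satisfies $Q_k[g(\eps\,\cdot)]=\eps^k(Q_kg)(\eps\,\cdot)$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|T_\eps g(y)-\sum_{k<M}\eps^kQ_kg(y)\Big|\le C\eps^M|y|^{\tau-M},\qquad|y|\ge\eps,
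\end{equation}
provided that $|g(x)|\le|x|^\tau$ for $|x|\ge b_1|y|$. Using \eqref{eq:step} for $|y|<\eps$, we obtain for $\tau\ge0$ and $g$ in the unit ball of $\BB_\tau$
\begin{equation}\label{eq:first}
|(T_\eps-Q)g(y)|\le C\eps(\eps+|y|)^{\tau-1},\qquad y\in\CC .
\end{equation}

Let $\Pi_n$ denote a product of $n$ independent copies of $\bA$.

\begin{lemma}\label{lem:mom}
There is a log-convex function $m$ on $[0,\infty)$ such that
$$c\,m(\tau)^n\le E|\Pi_ny|^\tau\le C\,m(\tau)^n,\qquad y\in\Sp,\ n\in\N_0 .$$
There is $\alpha>0$ such that $m(\alpha)=1$ and $m<1$ on $(0,\alpha)$. Moreover, $E|Y_0|^\tau<\infty$ if and only if $\tau<\alpha$.
\end{lemma}

\begin{proof}
Put $q_n:=E|\Pi_n\be|^\tau$. Componentwise, $\be\le y\le b_1^{1-d}(1,\dots,1)$ for $y\in\Sp$, and $\Pi_{d-1}\be\ge b_1^{d-1}(1,\dots,1)$. The matrices are non-negative, so with \eqref{eq:step} we get
$$q_n\le E|\Pi_ny|^\tau\le Cq_{n+d-1}\le Cq_n.$$
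Thus $q_nq_k\le q_{n+k}\le Cq_nq_k$, and Fekete's lemma gives the first assertion with $m(\tau)=\lim q_n^{1/n}$. Furthermore $m(0)=1$, and $m(\tau)\ge q_1\to\infty$ as $\tau\to\infty$.

Backward iteration yields $|Y_0|\ge\sum_{n\ge0}|\bA_0\cdots\bA_{1-n}\be|\,Z_{-n}^2$. The $n$th summand has $\tau$th moment $q_nE|Z|^{2\tau}$. If $\tau>0$ and $E|Y_0|^\tau<\infty$, dominated convergence gives $q_n\to0$, that is, $m(\tau)<1$. This happens for some $\tau>0$, so $\alpha$ exists. It also follows that $\bA_0\cdots\bA_{1-n}Y_{-n}\to0$ in probability. Hence $|Y_0|$ equals the series, and its $\tau$th moment is finite whenever $m(\tau)<1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $|g|\le(\eps+|\cdot|)^\tau$.
\begin{itemize}
\item[(i)] Let $\eps\in\{0,1\}$ and $\tau\in\R$. If $\|y-\tilde y\|\le h(\eps+|y|)$ with $h$ sufficiently small, then
$$|T_\eps^dg(y)-T_\eps^dg(\tilde y)|\le Ch^{1/8}(\eps+|y|)^\tau.$$
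\item[(ii)] For $0<\tau<\alpha$ there are $C$ and $\rho<1$, independent of $\eps>0$ and $g$, such that
$$|T_\eps^ng(y)-\mu_\eps g|\le C\rho^n(\eps+|y|)^\tau.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) The density $\tilde f$ of $Z^2$ satisfies $\int|x\tilde f'(x)|\,dx<\infty$, and $P\{Z^2\le x\}\le C\sqrt x$. Multiplying $Z^2$ by $1+O(h)$ therefore changes its law by $O(h)$ in total variation. A shift by $O(h)$ changes it by at most
$$CP\{Z^2\le3\sqrt h\}+Ch\int_{\sqrt h}^\infty|\tilde f'(x)|\,dx=O(h^{1/4}).$$
In each step the new coordinate is an affine function of $Z^2$. During the first $d$ steps its scale is at least $c(\eps+|y|)$. So the chains started at $y$ and $\tilde y$ can be coupled step by step such that all $d$ new coordinates agree with probability $1-O(h^{1/4})$. The states then coincide. Now apply the Cauchy--Schwarz inequality and \eqref{eq:step}.

(ii) By scaling we may take $\eps=1$. With $\eta:=\min(1/8,\tau/2)$, part (i) implies for all $y,\tilde y$ that
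$$|T^dg(y)-T^dg(\tilde y)|\le C\|y-\tilde y\|^\eta(1+|y|+|\tilde y|)^{\tau-\eta}.$$
Two chains driven by the same innovations differ by $\Pi_ny-\Pi_n\tilde y$ after $n$ steps. By H\"older's inequality and Lemma \ref{lem:mom},
$$|T^{n+d}g(y)-T^{n+d}g(\tilde y)|\le Cm(\tau)^{n\eta/\tau}(1+|y|+|\tilde y|)^\tau.$$
Integrate over $\tilde y$ with respect to $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:roots}]
By \eqref{eq:step} and (G2), $Q(s)$ is an entire function of $s$. It describes the action of $Q$ on functions that are homogeneous of degree $s$. Lemma \ref{lem:smooth}(i) and the Arzel\`a--Ascoli theorem show that $Q(s)^d$ is compact and has continuous functions as its values. Replacing $y$ by $\tilde y=e^{\pi/|\im s|}y$ multiplies a function of degree $s$ by a negative number. So the same lemma gives
\begin{equation}\label{eq:decay}
\|Q(s)^d\|=O(|\im s|^{-1/8})
\end{equation}
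uniformly in vertical strips. The analytic Fredholm theorem, applied to $I-Q(s)^d$, shows that $(I-Q(s))^{-1}$ is meromorphic on $\C$. Its poles are exactly the points of $\Sigma$, since the leading Laurent coefficient at a pole maps into the kernel of $I-Q(s)$. By \eqref{eq:decay} each strip contains finitely many poles. By Lemma \ref{lem:mom} there are none with $0<\re s<\alpha$.

As $\tau\uparrow\alpha$, convexity shows that $1-m(\tau)$ is of exact order $\alpha-\tau$. Hence $(\alpha-\tau)\sum_nQ(\tau)^n1$ stays between two positive constants. As these operators are positive, $\alpha$ is a simple pole, and the limit is a function $h_\alpha\ge c$ with $Q(\alpha)h_\alpha=h_\alpha$.

Suppose that $Q(\alpha+it)h=h\ne0$. Extend $h$ and $h_\alpha$ homogeneously, and put $\varphi:=h/h_\alpha$. Then $\varphi$ is continuous, and $|\varphi|$ attains its maximum at some $y$. The value $\varphi(y)$ is an average of $\varphi$ under a law equivalent to $Q^d(y,\cdot)$, which has a positive density on an open set. So $\varphi$ is a non-zero constant on that set. Since $\varphi$ is homogeneous of degree $it$, we get $t=0$. The assertion on moments is contained in Lemma \ref{lem:mom}.
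\end{proof}

Fix $\beta\in(0,\alpha)$ which is not the real part of any point of $\Sigma+\Z$, and take $\beta>1$ if $\alpha>1$. Define
$$
G:=\sum_{n\ge0}Q^n,\qquad R:=\sum_{n\ge0}(T^n-\mu).
$$
Then $G$ is the inverse of $I-Q$ on $\BB_\beta$. The operator $R$ is bounded on the functions of order $(1+|y|)^\beta$, and $R(I-T)=(I-T)R=I-\mu$.

A function is \emph{log-homogeneous of degree} $w\in\C$ if it is a finite sum $|y|^w\sum_l(\log|y|)^lh_l(y/|y|)$ with bounded $h_l$. The operator $Q_k$ preserves this property and lowers the degree by $k$. A function has an \emph{expansion at 0 to order} $\tau$ if, for $|y|\le1$, it is a finite sum of log-homogeneous functions plus $O(|y|^\tau)$. Expansions at $\infty$ are defined in the same way on $|y|>1$. An expansion is \emph{complete} if it exists to every order. All degrees below lie in $\Sigma+\Z$. Expansions in powers and logarithms are unique. So for a function of order $|y|^\beta$, the degrees at 0 have real part above $\beta$ and those at $\infty$ have real part below $\beta$.

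In the next three lemmas the functions may depend on a parameter. If the hypotheses hold uniformly in it, then the proofs give the conclusions uniformly. Here uniformity means common bounds and, at each order, a common finite set of degrees and powers of the logarithm.

\begin{lemma}\label{lem:G}
Let $g\in\BB_\beta$ and $D\subset\Sigma+\Z$.
\begin{itemize}
\item[(i)] If $g$ has an expansion at 0 to order $\tau>\beta$ with degrees in $D$, then $Gg$ has one to each order $\tau'<\tau$, with degrees in $D\cup\Sigma_+$.
\item[(ii)] If $g$ has an expansion at $\infty$ to order $\tau<\beta$ with degrees in $D$, then $Gg$ has one to each order $\tau'>\tau$, with degrees in $D\cup\Sigma_-$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A log-homogeneous function $h$ of degree $w$ is the residue at $s=w$ of $|y|^s\sum_l l!\,(s-w)^{-l-1}h_l$. Inserting $(I-Q(s))^{-1}$ in front of the sum yields a log-homogeneous function $\tilde h$ of the same degree with $(I-Q)\tilde h=h$.

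Let $\chi$ be the indicator of $\{|y|\le1\}$. Let $h$ now be the sum of all terms in the expansion of $g$, and $\tilde h$ the corresponding solution. Then $g-\chi h\in\BB_\beta\cap\BB_\tau$ and $\chi\tilde h\in\BB_\beta$. The function
$$
(I-Q)(\chi\tilde h)-\chi h=\chi\, Q\big((1-\chi)\tilde h\big)-(1-\chi)\,Q(\chi\tilde h)
$$
belongs to every space $\BB_{\tau''}$. Indeed, it is bounded, it vanishes for $|y|>1/b_1$, and it is $O(|y|^M)$ for all $M$ because $(1-\chi)\tilde h\in\BB_M$ for large $M$. Thus $Gg=\chi\tilde h+Gg_1$ with $g_1\in\BB_\beta\cap\BB_\tau$.

The Mellin transform $\hat g_1(s)(y):=\int_0^\infty g_1(ty)t^{-s-1}dt$, $y\in\Sp$, is analytic for $\beta<\re s<\tau$ and bounded on closed substrips. The function $\Psi:=Q^{9d}Gg_1$ is continuous by Lemma \ref{lem:smooth}(i). For $\beta<\re s<\min(\alpha,\tau)$ its Mellin transform is $Q(s)^{9d}(I-Q(s))^{-1}\hat g_1(s)$, which is integrable on vertical lines by \eqref{eq:decay}. Integrating over such a line, we obtain
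$$
\Psi(ty)=\frac1{2\pi i}\int t^s\,\big[Q(s)^{9d}(I-Q(s))^{-1}\hat g_1(s)\big](y)\,ds .
$$
We may assume that $\tau'$ is close to $\tau$ and that the line $\re s=\tau'$ contains no pole. Move the path of integration to this line. The residues are log-homogeneous with degrees in $\Sigma_+$, and the remaining integral is $O(t^{\tau'})$. Finally, $Gg_1-\Psi=\sum_{n<9d}Q^ng_1\in\BB_\tau$.

(ii) Exchange $\chi$ and $1-\chi$, start from a line with $\max(0,\tau)<\re s<\beta$, and move it to the left.
\end{proof}

From now on, $\chi$ denotes the indicator of $\{|y|>1\}$.

\begin{lemma}\label{lem:inner}
Let $\Sigma_-\subset D\subset\Sigma+\Z$ and $D-1\subset D$. If $\varphi=O((1+|y|)^\beta)$ has a complete expansion at $\infty$ with degrees in $D$, then so has $R\varphi$.
\end{lemma}

\begin{proof}
Put $\psi:=R\varphi$ and $g:=(I-Q)(\chi\psi)\in\BB_\beta$, so that $\chi\psi=Gg$. For $|y|>1/b_1$ and any $M$, \eqref{eq:taylor} gives
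$$
g=\varphi-\mu\varphi+(T-Q)\psi=\varphi-\mu\varphi+\sum_{1\le k<M}Q_k\psi+O(|y|^{\beta-M}).
$$
Suppose that $\psi$ has an expansion at $\infty$ to order $\tau\le\beta$ with degrees in $D$. This is trivially true for $\tau=\beta$. Since $0\in D$, the function $g$ then has such an expansion to order $\tau-1$. By Lemma \ref{lem:G}(ii), $\psi$ has one to order $\tau-1/2$. The assertion follows by induction.
\end{proof}

We next combine the scale $|y|\approx1$ of the stationary law with the scale $|y|\approx1/\eps$ of the threshold. Put $\Lambda:=\Sigma_++\N_0$.
\begin{itemize}
\item An \emph{inner term} is a function $\eps^z(\log\eps)^l\varphi(y)$ with $z\in\Lambda$, where $\varphi=O((1+|y|)^\beta)$ has a complete expansion at $\infty$ with degrees in $(\{z\}\cup\Sigma_-)-\N_0$.
\item An \emph{outer term of level} $k\in\N_0$ is a function $\eps^k\gamma(\eps y)$, where $\gamma\in\BB_\beta$ has a complete expansion at 0 with degrees in $\Lambda-k$.
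\end{itemize}
Let $\Acl$ be the class of families $g_\eps(y)$ which, for every $N$, are finite sums of such terms up to a remainder $O(\eps^N(1+|y|)^\beta)$.

\begin{lemma}\label{lem:class}
If $(g_\eps)\in\Acl$, then $\mu g_\eps$ has an expansion with exponents in $\Lambda$, and $(Rg_\eps)\in\Acl$.
\end{lemma}

\begin{proof}
Fix $N$. Both $\mu$ and $R$ preserve the order of the remainder, and outer terms of level at least $N$ can be absorbed in it. Inner terms are covered by Lemma \ref{lem:inner}. So let $g_\eps=\eps^k\gamma(\eps\,\cdot)$ be an outer term, and put $\Gamma:=G\gamma$. By Lemma \ref{lem:G}(i), $\psi_\eps:=\eps^k\Gamma(\eps\,\cdot)$ is again an outer term of level $k$. It satisfies $(I-Q)\psi_\eps=g_\eps$, and therefore
\begin{equation}\label{eq:iter}
\mu g_\eps=\mu(T-Q)\psi_\eps,\qquad Rg_\eps=\psi_\eps-\mu\psi_\eps+R(T-Q)\psi_\eps .
\end{equation}
We claim that, up to a remainder, $(T-Q)\psi_\eps$ is a finite sum of inner terms and of outer terms of level at least $k+1$. Given the claim, downward induction on $k$ in the first identity of \eqref{eq:iter} proves the assertion for $\mu$. The constant $\mu\psi_\eps$ then consists of inner terms and a remainder, so the second identity proves the assertion for $R$ in the same way.

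To prove the claim, choose $\tau>\max(N,\beta)$ which is not the real part of a degree, and an integer $M>\tau$. Write
$$T-Q=\Delta+\chi\sum_{1\le j<M}Q_j.$$
By \eqref{eq:step} and \eqref{eq:taylor}, $\Delta$ maps $\BB_\tau$ boundedly into the bounded functions. Decompose $\Gamma=h+\Gamma_1$, where $h$ is the sum of those terms of the expansion at 0 whose degrees $w$ satisfy $\beta<\re w<\tau$. Then $\Gamma_1\in\BB_\tau$, and so $\Delta[\Gamma_1(\eps\,\cdot)]=O(\eps^\tau)$. A term of degree $w$ in $h$ contributes functions $\eps^{k+w}(\log\eps)^l\Delta h_w$, with $h_w$ log-homogeneous of degree $w$. By \eqref{eq:taylor}, $\Delta h_w$ is bounded and has a complete expansion at $\infty$ with degrees in $w-\N$. Since $k+w\in\Lambda$, these are inner terms.

It remains to treat $\chi Q_j\psi_\eps=\eps^{k+j}\chi\cdot(Q_j\Gamma)(\eps\,\cdot)$. The decompositions of $\Gamma$ above, for arbitrarily large $\tau$, show that $Q_j\Gamma\in\BB_{\beta-j}$ has a complete expansion at 0 with degrees in $\Lambda-k-j$. Write $Q_j\Gamma=h_1+\gamma_1$, where $h_1$ collects the terms with real part below $\beta$. Then $\gamma_1\in\BB_\beta$, and
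$$
\chi Q_j\psi_\eps=\eps^{k+j}\chi\, h_1(\eps\,\cdot)+\eps^{k+j}\gamma_1(\eps\,\cdot)-\eps^{k+j}(1-\chi)\,\gamma_1(\eps\,\cdot).
$$
The first summand is a sum of inner terms. The second is an outer term of level $k+j$. In the third, insert the expansion of $\gamma_1$ at 0. This gives inner terms with bounded support and a remainder.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
\emph{Step 1: the tail of $|Y_0|$.} The function $\chi(\eps\,\cdot)$ is an outer term. Hence $P\{|Y_0|>1/\eps\}$ has an expansion with exponents in $\Lambda$. Its polynomial $p_\alpha$ does not vanish, because $E|Y_0|^\alpha=\infty$. For $\tau\uparrow\alpha$, the function $\psi:=\sum_nQ^n|\cdot|^\tau$ has norm $O(1/(\alpha-\tau))$ in $\BB_\tau$. So \eqref{eq:first} gives
$$E|Y_0|^\tau=\mu(T-Q)\psi=O(1/(\alpha-\tau)).$$
This forces $p_\alpha$ to be constant, and we recover Kesten's result $P\{|Y_0|>1/\eps\}\sim C\eps^\alpha$.

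\emph{Step 2: the exceedance operator.} Let $u=F^\leftarrow(1-v)$. For $X_t$ and $|X_t|$ put $\eps:=u^{-2}$. For the volatility put $\eps:=c_0/(u^2-1)$ with $c_0:=\max_{\Sp}a\cdot y$, and assign the event $\{\sigma_{t+1}>u\}$ to time $t$. In each case, an exceedance at time $t$ means that $(\eps Y_{t-1},\sqrt\eps X_t)$ lies in a set $\mathcal X$ which does not depend on $\eps$, and it implies $|\eps Y_t|>1$.

Let $\BB$ be the space of restrictions of functions in $\BB_\beta$ to $\{|y|>1\}$. For $g\in\BB$ and a step of $T_\eps$, $\eps\ge0$, define
$$K_\eps g(y):=E\big(g(y');\,(y,X)\in\mathcal X\big).$$
The derivation of \eqref{eq:taylor} and \eqref{eq:first} applies to $K_\eps$ as well; we call its Taylor coefficients $K^{(k)}$. Since $|y'|>1$ on $\mathcal X$, any $\tau\ge\beta$ may be used. Hence $K^{(k)}g\in\BB_\tau$ for all $\tau\ge\beta$, and
$$
K_\eps g(y)=\sum_{k<M}\eps^kK^{(k)}g(y)+O\big(\eps^M(\eps+|y|)^\beta\big),\qquad y\in\CC .
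$$
(For $|y|<\eps$, every term is smaller than any power of $\eps$.) Thus $(K_\eps g)(\eps\,\cdot)$ belongs to $\Acl$, uniformly for $g$ in the unit ball of $\BB$.

By Lemma \ref{lem:class}, the functional $\ell_\eps:=\mu_\eps K_\eps$ on $\BB$ has an expansion in norm with exponents in $\Lambda$. Its coefficients are linear in $g$ because expansions are unique. Step 1 gives
$$\|\ell_\eps\|\le E\big(|\eps Y_0|^\beta;\,|\eps Y_0|>1\big)=O(\eps^\alpha),\qquad v=\ell_\eps1\ge c\eps^\alpha.$$
Therefore $\eps^{-\alpha}v$ is regular with a positive limit, and $\ell_\eps/v$ is regular. Here and below we use that products and analytic functions of regular functions are regular, by Taylor's formula.

\emph{Step 3: the reduced operator.} Put $\beta_0:=\beta-1$ if $\beta>1$, and $\beta_0:=\beta/2$ otherwise. Choose $\zeta_1>1$ so close to 1 that $\zeta_1m(\beta)<1$ and that $\zeta_1\rho<1$ for the rates in Lemma \ref{lem:smooth}(ii) with $\tau=\beta$ and $\tau=\beta_0$. For $|\zeta|\le\zeta_1$ let
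$$R_\eps(\zeta):=\sum_{n\ge0}\zeta^n(T_\eps^n-\mu_\eps).$$
Define operators $U_\eps(\zeta)$ and $U_0(\zeta)$ on $\BB$ by restricting $R_\eps(\zeta)K_\eps g$ and $(I-\zeta Q)^{-1}K_0g$ to $\{|y|>1\}$.

For $\|g\|\le1$ and $\psi:=(I-\zeta Q)^{-1}K_0g$, inequality \eqref{eq:first} yields
$$
|(I-\zeta T_\eps)\psi-K_\eps g|\le C\eps(\eps+|y|)^{\beta-1}\le C\eps^{\beta-\beta_0}(\eps+|y|)^{\beta_0}.
$$
Apply $R_\eps(\zeta)$, and use $R_\eps(\zeta)(I-\zeta T_\eps)=I-\mu_\eps$ and $\mu_\eps\psi=O(\eps^\beta)$. This gives
\begin{equation}\label{eq:conv}
\sup_{|\zeta|\le\zeta_1}\|U_\eps(\zeta)-U_0(\zeta)\|=O(\eps^{\beta-\beta_0}).
\end{equation}
Since $0\le Q-K_0\le Q$, the resolvent identity shows that $I+\zeta U_0(\zeta)$ is invertible, with
\begin{equation}\label{eq:inv}
(I+\zeta U_0(\zeta))^{-1}g=g-\sum_{n\ge0}\zeta^{n+1}(Q-K_0)^nK_0g\qquad\text{on }\{|y|>1\}.
\end{equation}
Hence, for small $\eps$, the function
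$$
\Theta_\eps(\zeta):=\frac\zeta v\,\ell_\eps\,(I+\zeta U_\eps(\zeta))^{-1}1
$$
is analytic and uniformly bounded on $|\zeta|<\zeta_1$. It converges to a limit $\Theta_0$ as $\eps\to0$.

We show that its Taylor coefficients at $\zeta=1$ are regular. The Taylor coefficients of $R_\eps(\zeta)$ are $R_\eps(1)(R_\eps(1)-I)^j$. Moreover, $R_\eps(1)^jK_\eps g(x)$ is the value of $R^j[(K_\eps g)(\eps\,\cdot)]$ at $x/\eps$, and this family belongs to $\Acl$ by Lemma \ref{lem:class}. Substitute $y=x/\eps$ with $|x|>1$. An outer term then gives an exponent in $\N_0$. An inner term gives an expansion in $\BB$ with exponents $z-w\in\N_0\cup(\Lambda-\Sigma_-)\subset\II$. The remainder is $O(\eps^{N-\beta})$ in $\BB$. In view of \eqref{eq:conv}, the Taylor coefficients of $U_\eps$ are therefore regular in operator norm, and so are those of $\Theta_\eps$.

\emph{Step 4: the generating function.} For $|\zeta|<1$ put
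$$h:=\sum_{r\ge0}\zeta^r(T_\eps-K_\eps)^r1,\qquad \Phi(\zeta):=\mu_\eps h=1+\sum_{r\ge1}\zeta^rP\{M_r\le u\}.$$
Then $(I-\zeta T_\eps)h=1-\zeta K_\eps h$. Applying $\mu_\eps$ gives $(1-\zeta)\Phi=1-\zeta\ell_\eps h$. Applying $R_\eps(\zeta)$ gives $(I+\zeta U_\eps(\zeta))h=\Phi$ on $\{|y|>1\}$. Consequently
\begin{equation}\label{eq:gf}
\Phi(\zeta)=\frac1{1-\zeta+v\Theta_\eps(\zeta)} .
\end{equation}
Fix $\zeta_0\in(1,\zeta_1)$. By Rouch\'e's theorem, for small $\eps$ the denominator has exactly one zero $\zeta_\eps$ in $|\zeta|\le\zeta_0$. It is simple and real, and $\zeta_\eps=1+O(v)$. On the circle $|\zeta|=\zeta_0$ we have $\Phi=(1-\zeta)^{-1}+O(v)$, and the integral of $\zeta^{-r-1}(1-\zeta)^{-1}$ over this circle vanishes. The residue theorem now gives \eqref{eq:main} with $\rho=1/\zeta_0$ and
$$
\theta(v):=\frac{\log\zeta_\eps}v,\qquad \kappa(v):=\frac1v\log\Big(\zeta_\eps\big(1-v\Theta_\eps'(\zeta_\eps)\big)\Big).
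$$

\emph{Step 5: regularity.} The quantity $x:=(\zeta_\eps-1)/v$ is bounded and solves $x=\Theta_\eps(1+vx)$. Insert an expansion of $x$ with error $O(v^N)$ into the Taylor series of the right-hand side. Since $\alpha\in\II$, the result is an expansion with exponents in $\II$ and error $O(v^{N+1})$. Hence $x$, $\theta(v)$ and $\kappa(v)$ are regular in $\eps$, and
\begin{equation}\label{eq:thetaTheta}
\theta(v)=\Theta_\eps(1)+O(v).
\end{equation}
By Step 2, $v^{1/(2\alpha)}u$ and $\log(\eps/v^{1/\alpha})$ are regular in $\eps$ too. Suppose that the latter has an expansion in $v^{1/\alpha}$ up to some order. Substituting it into the expansion in $\eps$ improves this order by a fixed positive amount. By induction, every regular function of $\eps$ is a regular function of $v^{1/\alpha}$.

By \eqref{eq:main}, $\theta=\Theta_0(1)$ is the extremal index. Lemma \ref{lem:smooth}(ii) gives
$$P\{W_0>u,W_n>u\}=\ell_\eps T_\eps^{n-1}K_\eps1\le v^2+Cv\rho^n.$$
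The second moment inequality for the number of exceedances yields $\liminf_{v\to0}P\{M_r>u\}/v\ge cr$. By \eqref{eq:gf}, $\sum_r\zeta^rP\{M_r>u\}/v\to\Theta_0(\zeta)/(1-\zeta)^2$ for $0<\zeta<1$. Fatou's lemma gives $\Theta_0(\zeta)\ge c\zeta$, and so $\theta>0$.
\end{proof}

For Theorems \ref{theo:power} and \ref{theo:osc}, let $d=1$ and $\alpha>1$. Put $A_t:=aZ_t^2+b$ and $S_t:=\sigma_t^2/\omega$, so that $S_{t+1}=1+A_tS_t$. Let $S:=S_0$ and $H(y):=P\{S>y\}$. Since $S$ is an affine function of $V_{-1}$, Step 1 shows that $H(1/\eps)$ has an expansion with exponents in $\Lambda$ and leading term $C_0\eps^\alpha$, $C_0>0$. Therefore $ES^s$ has a meromorphic continuation to $\re s>0$. It has a pole at $z$ if and only if the polynomial $p_z$ in this expansion is non-zero, and the order of the pole is $1+\deg p_z$. The recursion gives the classical identity
\begin{equation}\label{eq:mellin}
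ES^s=\frac{N(s)}{1-m(s)},\qquad N(s):=E\big(S^s-(S-1)^s\big).
\end{equation}
Here $N$ is analytic for $0<\re s<\alpha+1$, and $N(s)-sES^{s-1}$ is analytic for $0<\re s<\alpha+2$.

Let $\xi_t$ be $\xi$ evaluated at $Z_t$, and put $x:=u^2/\omega$. Then $W_t>u$ means $S_t\xi_t>x$. Define
$$
M:=\sup_{t\ge1}A_0\cdots A_{t-1}\xi_t,\qquad J(x):=EH\Big(\frac x{\xi_0}\Big)-EH\Big(\frac x{\xi_0\wedge M}\Big)=P\{S\xi_0>x\ge SM\}.
$$

\begin{lemma}\label{lem:J}
We have $v\theta(v)=J(x)+O(x^{-\alpha-1})$ and $v\theta(v)\le J(x)+O(v^2|\log v|)$.
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, $h_0:=(I+U_0(1))^{-1}1$ is the probability that the chain with transition operator $Q$ never produces an exceedance. Since $\beta>1$, relations \eqref{eq:conv} and \eqref{eq:thetaTheta} give $v\theta(v)=\ell_\eps h_0+O(\eps v)$.

For the volatility, stationarity gives $\ell_\eps h_0=\mu_\eps(\chi h_0)$. For the other two series we use that $h_0$ is bounded. Inequality \eqref{eq:first} for $K_\eps$ then yields
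$$|(K_\eps-K_0)h_0|\le C\eps\min\big(1,(\eps+|y|)^{\alpha+1}\big),$$
so that $\ell_\eps h_0=\mu_\eps K_0h_0+O(\eps^{\alpha+1})$. In both cases the main term is $J(x)$ with the arguments of $H$ shifted by bounded amounts. (For the volatility, note that $b\le1\wedge M\le1$.) The expansion of $H$ shows that $H(y+O(1))=H(y)+O(y^{-\alpha-1})$ for all $y>0$. This proves the first assertion.

By stationarity and \eqref{eq:main},
$$
P\{W_0>u,\,M_r\le u\}=P\{M_r\le u\}-P\{M_{r+1}\le u\}=v\theta(v)+O(rv^2+v\rho^r).
$$
Since $S_t\ge A_0\cdots A_{t-1}S$, the left-hand side is at most $J(x)+\sum_{t>r}P\{SA_0\cdots A_{t-1}\xi_t>x\}$. The sum is $O(m(\beta)^r)$ by Markov's inequality. Take $r$ to be a large multiple of $|\log v|$.
\end{proof}

If $H$ is expanded with a remainder $O(y^{-N})$ of higher order than all retained terms, this bound holds for all $y>0$. So we may integrate term by term in $v=EH(x/\xi)$ and in $J(x)$. A term $y^{-z}p_z(-\log y)$ contributes $x^{-z}$ times a polynomial in $\log x$. Its leading coefficient is thereby multiplied by $E\xi^z$ in the case of $v$, and by
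\begin{equation}\label{eq:D}
D(z):=(1-\theta)E\xi^z-E(\xi_0\wedge M)^z
\end{equation}
in the case of $J(x)-\theta v$. Since $\theta(v)\to\theta$, Lemma \ref{lem:J} shows that $D(\alpha)=0$.

\begin{proof}[Proof of Theorem \ref{theo:power}]
By \eqref{eq:mellin}, the only pole of $ES^s$ with $\alpha<\re s\le\alpha+1$ is a simple one at $\alpha+1$. It comes from the pole of $sES^{s-1}$. Comparing residues, we find
$$
H(y)=C_0y^{-\alpha}-C_1y^{-\alpha-1}+O(y^{-\alpha-1-\eta}),\qquad C_1=\frac{\alpha C_0}{m(\alpha+1)-1}>0 .
$$
This gives the asserted tail expansion, and also $J(x)-\theta v=-C_1D(\alpha+1)x^{-\alpha-1}+o(x^{-\alpha-1})$.

The ratio $E(\xi_0\wedge M)^s/E\xi^s$ is the mean of $(1\wedge M/\xi_0)^s$ under the law with density $\xi_0^s/E\xi^s$. It is strictly decreasing in $s>0$. Indeed, the integrand decreases in $s$, and it does so strictly on $\{0<M<\xi_0\}$, which has positive probability because $\theta>0$. For $\xi=1$ this is all that is needed. Otherwise, on $\{\xi_0>0\}$ we have $M/\xi_0=(a+b/\xi_0)M'$, where $M':=M/A_0$ is independent of $Z_0$. So the integrand decreases in $\xi_0$, while a larger $s$ makes $\xi_0$ stochastically larger. Hence $D(\alpha+1)>0$.

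Lemma \ref{lem:J} now shows that $-Cv^{1/\alpha}\le\theta(v)-\theta\le-cv^{1/\alpha}$ for small $v$. The only elements of $\II$ with real part at most 1 are 0 and 1. So the polynomial $p_1$ in the expansion of $\theta(v)$ is a negative constant, as asserted.

Now let $Z$ be standard normal, and put $s_0:=b/(2a)+\sqrt{b/a}-1/2$. The density $\varphi$ of $\log A_0$ satisfies, with $w=e^y-b$,
$$
-\frac{\varphi'(y)}{\varphi(y)}=\frac b{2a}+\frac w{2a}+\frac b{2w}-\frac12\ge s_0,
$$
with equality at only one point. We use the Wiener--Hopf factorization for the random walk with steps $\log A_t$ (Feller, 1971, Sections XII.3 and XVIII.3). It states that $1-m(s)=(1-m_+(s))(1-m_-(s))$ for imaginary $s$, where $m_\pm$ are the moment generating functions of the ascending and descending ladder height laws. The ascending law has the density
$$\varphi_+(y)=\int_{(-\infty,0]}\varphi(y-y')\,U_-(dy'),\qquad y>0,$$
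where $U_-$ is the renewal measure of the descending law. This density has all exponential moments, so the factorization extends to $\re s>0$. There $|m_-(s)|<1$. For $0<\tau\le s_0$ the function $e^{\tau y}\varphi_+(y)$ is strictly decreasing, and hence
$$\im m_+(\tau+it)=\int_0^\infty e^{\tau y}\varphi_+(y)\sin(ty)\,dy\ne0\qquad\text{for } t\ne0.$$
So $m(s)=1$ has no non-real solution with $0<\re s\le s_0$. Condition \eqref{eq:crit} says that $\alpha+1\le s_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:osc}]
It suffices to show that every sequence $a\to0$ has a subsequence along which the assertions eventually hold. We first find non-real roots of $m(s)=1$ close to the line $\re s=\alpha$. The main work is to show that they are not all cancelled by zeros of $N$.

\emph{Step 1: roots near the critical line.} By Laplace's method, for $k>0$,
$$2a\log m\big(k/(2a)\big)\to\max_{w\ge0}\big(k\log(b+w)-w\big).$$
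The limit is negative for $k<\lambda$ and positive for $k>\lambda$, where $\lambda>1$ solves $\lambda\log\lambda-\lambda+b=0$. Hence $\lambda_a:=2a\alpha\to\lambda$.

We need a concentration estimate. For $U\ge0$ and $k$ near $\lambda$, consider the density on $w>0$ proportional to
\begin{equation}\label{eq:dens}
w^{-1/2}e^{\phi(w)/(2a)},\qquad \phi(w):=k\log(U+b+w)-w .
\end{equation}
The function $\phi$ is maximal at $w_0:=(k-U-b)^+$. Its derivative satisfies $-1\le\phi'(w)\le-(w-w_0)/(k+w-w_0)$ for $w>w_0$, and $\phi'(w)\ge(w_0-w)/k$ for $w<w_0$. Thus the integral of \eqref{eq:dens} is at least $ca\,e^{\phi(w_0)/(2a)}$, and
$$\phi(w)\le\phi(w_0)-c\min(|w-w_0|,|w-w_0|^2).$$
So $\{|w-w_0|>a^{1/4}\}$ has probability $O(\exp(-ca^{-1/2}))$, uniformly in $U$. The same bound holds for the integral of any fixed power of $b+w$ over this set.

For $U=0$ and $k=\lambda_a$, \eqref{eq:dens} describes the law of $aZ_0^2$ weighted with $A_0^\alpha$. It follows that
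\begin{equation}\label{eq:mapprox}
m(\alpha+z)=\lambda_a^z+O(a^{1/4})
\end{equation}
locally uniformly in $z\in\C$. By Rouch\'e's theorem, for each fixed integer $k\ne0$ and small $a$, the equation $m(\alpha+z)=1$ has a solution
$$
z_k=\frac{2\pi ik}{\log\lambda_a}+O(a^{1/4}).
$$
By Proposition \ref{prop:roots}, $\re z_k>0$.

\emph{Step 2: the paths which contribute to $N$.} Represent $S=\sum_{i\ge0}A_1\cdots A_i$, and put
$$p_i:=A_1\cdots A_i/S,\qquad t_i:=\sum_{l\ge i}p_l.$$
Let $P'$ and $P''$ be the laws with densities proportional to $S^{\alpha-1}$ and to $S^\alpha-(S-1)^\alpha$. The second function lies between the first and $\alpha$ times the first, so $P''\le\alpha P'$.

By \eqref{eq:mellin} and \eqref{eq:mapprox}, $ES^{\alpha-1/2}\le CN(\alpha-1/2)\le C\alpha ES^{\alpha-1}$. Therefore
\begin{equation}\label{eq:Smom}
E''S^{1/2}\le C\alpha^2 .
\end{equation}
H\"older's inequality gives $E't_n\le m(\alpha-1)^{n/(\alpha-1)}$. This is at most $e^{-c\alpha}$ for $n:=\lceil\alpha^2\rceil$.

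Given all $A_l$ with $l\ne i$, the sum $S$ is a multiple of $U+A_i$ for some $U\ge0$, and $t_i=A_i/(U+A_i)$. Under $P'$, the conditional law of $A_i-b$ is thus given by \eqref{eq:dens} with $k=\lambda_a-2a$. So $A_i$ concentrates at $\max(b,\lambda_a-U)$. This number is a fixed point of the map $A\mapsto\max(b,\lambda_aA/(U+A))$, which is Lipschitz on $[b,\infty)$ uniformly in $U$. Altogether, the following event $\Omega_a$ has $P''$-probability tending to 1:
$$
S\le\alpha^5,\qquad t_n\le a,\qquad |A_i-\max(b,\lambda_at_i)|\le Ca^{1/4}\quad\forall\,1\le i\le n .
$$

\emph{Step 3: only countably many phases occur.} We claim that there is a countable subset of $\R/\Z$, depending only on $b$, which contains every limit point of $\log S/\log\lambda_a$ modulo 1 along outcomes in $\Omega_a$ as $a\to0$.

Fix $1<\lambda_1<\lambda_2<\lambda$, and let $j$ be the last index with $\lambda t_j\ge\lambda_2$. For small $a$ we have $j<n$ and $A_i\ge\lambda_1$ for $1\le i\le j$. Hence $j=O(\log\alpha)$, and $p_i\le\lambda_1^{i-j}p_j$ for $i\le j$. Since $\sum_{i\le j}p_i=1-t_{j+1}>1-\lambda_2/\lambda$, also $p_j\ge c$.

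Along a subsequence, $j\to j_\infty\le\infty$ and $(p_{j+k},t_{j+k})\to(\bar p_k,\bar t_k)$ for all integers $k\ge-j_\infty$. The indices in the following sums and products are restricted to this range. The limits satisfy $\bar p_0>0$ and
$$
\bar t_k=1-\sum_{l<k}\bar p_l,\qquad \bar p_{k+1}=\max(b,\lambda\bar t_{k+1})\,\bar p_k .
$$
The sequence $\bar p_k$ does not decrease as long as $\lambda\bar t_k\ge1$, so $\lambda\bar t_k<1$ for some $k$. From the corresponding index up to $n$, the $A_i$ are bounded by a constant less than 1. Together with $t_n\le a$, this shows that $\bar t_k\to0$ as $k\to\infty$. Let $k_0\ge0$ be the last index with $\lambda\bar t_{k_0}\ge b$. From there on, $\bar p_k$ is geometric with ratio $b$, and so
\begin{equation}\label{eq:end}
\bar p_{k_0}=(1-b)\Big(1-\sum_{l<k_0}\bar p_l\Big).
\end{equation}

For $1\le i\le j$ we have $A_i/\lambda_a=t_i(1+O(a^{1/4}))$, $t_i\ge\lambda_2/\lambda$ and $1-t_i\le C\lambda_1^{i-j}$. Since $ja^{1/4}\to0$,
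$$
\frac{\lambda_a^j}S=p_j\prod_{i=1}^j\frac{\lambda_a}{A_i}\;\longrightarrow\;\frac{\bar p_0}{\prod_{k\le0}\bar t_k}=:y\in(0,\infty).
$$
The limit point in question is therefore $-\log y/\log\lambda$ modulo 1. In terms of $y$, the recursion reads
\begin{equation}\label{eq:volterra}
\bar p_k=y\lambda^k\prod_{l\le k}\Big(1-\sum_{i<l}\bar p_i\Big),\qquad k\le k_0 .
\end{equation}
If $j_\infty<\infty$, this determines each $\bar p_k$ as a polynomial in $y$. If $j_\infty=\infty$, let $y$ range over a complex disc $|y|<B$. For sufficiently negative $k_1$, the right-hand side of \eqref{eq:volterra} is a contraction of the ball $\sup_{k\le k_1}\lambda^{-k}|\bar p_k|\le2B$. Our sequence lies in this ball if $y<B$. The fixed point is analytic in $y$, and the terms with $k>k_1$ follow recursively.

So in both cases, the two sides of \eqref{eq:end} are entire functions of $y$ which depend only on $b$, $j_\infty$ and $k_0$. At $y=0$ they take the values 0 and $1-b$. Hence \eqref{eq:end} has only countably many solutions, and the claim follows.

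\emph{Step 4: a non-real pole.} Along a subsequence, the $P''$-law of $\log S/\log\lambda_a$ modulo 1 converges to some law $\nu$. Every point in the support of $\nu$ is a limit point as in Step 3. Hence $\nu$ is not uniform, and it has a Fourier coefficient $\hat\nu(k):=\int e^{2\pi ikt}\,\nu(dt)\ne0$ with $k\ne0$. Now
$$
\frac{N(\alpha+z_k)}{N(\alpha)}=\Big(1+\frac{z_k}\alpha\Big)E''\big(S^{z_k}e^{-z_k\Xi}\big),
$$
where, given $S$, the variable $\Xi$ is exponential with rate $\alpha$, conditioned on $\Xi\le\log(S/(S-1))$. In particular $\Xi\to0$ in probability. On $\Omega_a$,
$$S^{z_k}=\exp(2\pi ik\log S/\log\lambda_a)+o(1).$$
By \eqref{eq:Smom} and Jensen's inequality, $E''|S^{z_k}|^2\le(C\alpha^2)^{4\re z_k}\to1$. So the ratio tends to $\hat\nu(k)\ne0$. By \eqref{eq:mellin}, $s:=\alpha+z_k$ is eventually a pole of $ES^s$ with $\alpha<\re s<\alpha+1$.

All elements of $\Lambda$ in this strip are non-real. An expansion which has some non-zero term in the strip therefore oscillates after the term of order $\alpha$ is removed and the rest is divided by $\eps^\alpha$. (Collect the terms with the smallest real part and, among them, the highest power of the logarithm.) By the discussion around \eqref{eq:D} and by Lemma \ref{lem:J}, assertion (i) thus follows from $E\xi^s\ne0$, and assertion (ii) from $D(s)\ne0$. The former holds because $E|Z|^{2s}=2^s\Gamma(s+1/2)/\sqrt\pi$.

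\emph{Step 5: $D(s)\ne0$.} For $\xi=1$ this follows from
$$|E(1\wedge M)^s|\le E(1\wedge M)^{\re s}<E(1\wedge M)^\alpha=1-\theta.$$
For the other two series put $M^*:=a(\xi_0\wedge M)$. Since $D(\alpha)=0$, the equation $D(s)=0$ would mean
\begin{equation}\label{eq:cancel}
\frac{E(M^*)^s}{E(M^*)^\alpha}=\frac{E(a\xi)^s}{E(a\xi)^\alpha}.
\end{equation}
By Stirling's formula, the right-hand side tends to $\lambda^{2\pi ik/\log\lambda}=1$.

For $0<y\le1$ and $M'=M/A_0$ we have $2a\log P\{aM'>y\}\to-y$. The lower bound follows from $M'\ge\xi_1$. For the upper bound put $\tau=y/(2a)$, and use $P\{aM'>y\}\le y^{-\tau}E(a\xi)^\tau/(1-m(\tau))$, Stirling's formula and $m(\tau)\to0$. Since $M=(b+a\xi_0)M'$ on $\{\xi_0>0\}$, Laplace's method gives, for all $y>0$,
$$
2a\log P\{M^*>y\}\;\longrightarrow\;-\min_{w\ge y}\Big(w+\frac y{b+w}\Big).
$$
The convergence is locally uniform by monotonicity, and $P\{M^*>y\}\le2e^{-y/(2a)}$. So the law with density proportional to $y^{\alpha-1}P\{M^*>y\}$ has bounded moments and concentrates where
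$$\lambda\log y-w-\frac y{b+w},\qquad 0<y\le w,$$
is maximal. This expression increases in $y$, because $\lambda>1$. Hence a maximizer has $y=w$ and satisfies $w+bw/(b+w)^2=\lambda$. Every solution of this equation exceeds $3/4$, and the left-hand side has a positive derivative for $w>1/4$. Thus there is a unique solution $w_b$, and it is real analytic in $b$. It follows that the left-hand side of \eqref{eq:cancel} tends to $\exp(2\pi ik\log w_b/\log\lambda)$.

Consequently \eqref{eq:cancel} eventually fails if $\log w_b/\log\lambda$ is irrational. This ratio is a real analytic function of $b\in(0,1)$. It is not constant, because as $b\uparrow1$ we have $\lambda\to1$ while $w_b$ tends to a limit less than 1. So it is rational for only countably many $b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
By Lemma \ref{lem:smooth}(ii), $(W_t)$ is $\beta$-mixing at a geometric rate. For $k\in\{1,r,r+1\}$, split the blocks of length $k$ into $2r$ classes according to their starting points modulo $2r$. Within each class, the blocks can be coupled with independent ones. The total probability of failure is $O(n\rho^r)$, which tends to 0. The Dvoretzky--Kiefer--Wolfowitz inequality bounds the expected uniform error in each class by $C\sqrt{r/n}$. Hence
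$$\sup_u|\hat G_k(u)-P\{M_k\le u\}|=O_P(\sqrt{r/n}).$$
Put $\theta_r(v):=(P\{M_r\le u\}-P\{M_{r+1}\le u\})/v$ with $u=F^\leftarrow(1-v)$. Since $|P\{M_k\le u\}-P\{M_k\le u'\}|\le k|F(u)-F(u')|$, we obtain
\begin{equation}\label{eq:noise}
\sup_i2^{-i}\big|\hat\theta^{(i)}-\theta_r(2^{-i})\big|=O_P(n^{-1/2}\log^3n).
\end{equation}

Fix $\gamma>0$ and an integer $N>1/\gamma$. Apply Theorem \ref{theo:main} and expand $e^{-rv\theta(v)}$ to order $N$. Up to $O((rv)^N+\rho^r)$, the function $\theta_r(v)-\theta$ is then a linear combination of finitely many functions $v^z(\log v)^l$ with $\re z>0$. These functions do not depend on $r$. Choose a real polynomial $\sum q_l^*x^l$ which equals 1 at $x=1$ and vanishes to sufficiently high order at the points $2^{-z}$. Then
$$\sum_lq_l^*\,\theta_r(2^{-i-l})=\theta+o(n^{-1/2})$$
uniformly for $i\ge j^*:=\lceil\gamma\log_2n\rceil$. By \eqref{eq:noise}, with probability tending to 1 the pair $(q^*,\theta)$ satisfies \eqref{eq:filter} for $j=j^*$, and then $\hat\jmath\le j^*$. On this event, let $\hat q$ be weights belonging to $\hat\theta_n$. Both sets of weights sum to 1, so
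$$
\hat\theta_n-\theta=\sum_lq_l^*\Big(\hat\theta_n-\sum_k\hat q_k\,\hat\theta^{(j^*+l+k)}\Big)+\sum_k\hat q_k\Big(\sum_lq_l^*\,\hat\theta^{(j^*+k+l)}-\theta\Big).
$$
By \eqref{eq:filter}, the modulus of this expression is at most $2L\,2^{j^*+L}n^{-1/2}\log^4n=O(n^{-1/2+2\gamma})$. Since $\gamma$ is arbitrary, the assertion follows.
\end{proof}

\vspace{0.6cm}
\noindent{\large\bf References}
\medskip

\rueck Baek, C., Pipiras, V., Wendt, H., and Abry, P. (2009). Second order properties of distribution tails and estimation of tail exponents in random difference equations. {\em Extremes} {\bf 12}, 361--400.

\rueck Basrak, B., Davis, R.A., and Mikosch, T. (2002). Regular variation of GARCH processes. {\em Stoch.\ Proc.\ Appl.} {\bf 99}, 95--115.

\rueck Berghaus, B., and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. {\em Ann.\ Statist.} {\bf 46}, 2307--2335.

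\rueck Berkes, I., Horv\'ath, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\em Bernoulli} {\bf 9}, 201--227.

\rueck Bougerol, P., and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\em J.\ Econometrics} {\bf 52}, 115--127.

\rueck de Calan, C., Luck, J.M., Nieuwenhuizen, Th.M., and Petritis, D. (1985). On the distribution of a random variable occurring in 1D disordered systems. {\em J.\ Phys.\ A} {\bf 18}, 501--523.

\rueck Collamore, J.F., and Vidyashankar, A.N. (2013). Tail estimates for stochastic fixed point equations via nonlinear renewal theory. {\em Stoch.\ Proc.\ Appl.} {\bf 123}, 3378--3429.

\rueck Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

\rueck Drees, H., and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. {\em Bernoulli} {\bf 27}, 1239--1269.

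\rueck Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

\rueck Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. {\em Ann.\ Appl.\ Probab.} {\bf 1}, 126--166.

\rueck de Haan, L., Mercadier, C., and Zhou, C. (2016). Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. {\em Finance Stoch.} {\bf 20}, 321--354.

\rueck de Haan, L., Resnick, S.I., Rootz\'en, H., and de Vries, C.G. (1989). Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. {\em Stoch.\ Proc.\ Appl.} {\bf 32}, 213--224.

\rueck Juditsky, A., and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. {\em Appl.\ Comput.\ Harmon.\ Anal.} {\bf 27}, 157--179.

\rueck Keller, G. (2012). Rare events, exponential hitting times and extremal indices via spectral perturbation. {\em Dyn.\ Syst.} {\bf 27}, 11--27.

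\rueck Keller, G., and Liverani, C. (2009). Rare events, escape rates and quasistationarity: some exact formulae. {\em J.\ Stat.\ Phys.} {\bf 135}, 519--534.

\rueck Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. {\em Acta Math.} {\bf 131}, 207--248.

\rueck Kondrat'ev, V.A. (1967). Boundary problems for elliptic equations in domains with conical or angular points. {\em Trans.\ Moscow Math.\ Soc.} {\bf 16}, 227--313.

\rueck Laurini, F., Fearnhead, P., and Tawn, J.A. (2019). Evaluation of extremal properties of GARCH$(p,q)$ processes. arXiv:1908.06835.

\rueck Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab.\ Appl.} {\bf 35}, 454--466.

\rueck Maz'ya, V., Nazarov, S., and Plamenevskij, B. (2000). {\em Asymptotic Theory of Elliptic Boundary Value Problems in Singularly Perturbed Domains}. Birkh\"auser.

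\rueck Mikosch, T., and St\u aric\u a, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH$(1,1)$ process. {\em Ann.\ Statist.} {\bf 28}, 1427--1451.

\rueck Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. {\em J.\ Math.\ and Phys.} {\bf 34}, 1--42.

\end{document}
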